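\documentclass[11pt,twoside]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\Large\textbf{\textsc{On the $(I+L(\alpha)+U(\alpha))$-Preconditioned GMRES
Method for Symmetric M-Matrices: The Sharp Exponent $3/5$}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\begin{center}{\bf Abstract}\end{center}

The preconditioners $P=I+L(\alpha)+U(\alpha)$ with weights in $[0,1]$ never slow
down the AOR method, with parameters in the usual range, for an M-matrix
$A=I-L-U$. Experiments have suggested a similar benefit for GMRES. We determine
how far this is true when $A$ is symmetric and $\rho(L+U)\le1-\eps$. Over all such
matrices, of any order, and all weights, GMRES applied to $PAx=Pb$ needs
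$\Theta(\eps^{-3/5}\log(1/\eta))$ steps in the worst case to reach a tolerance
$\eta\le1/2$, against $O(\eps^{-1/2}\log(1/\eta))$ without a preconditioner. The
least restart length that guarantees convergence is also of order $\eps^{-3/5}$.
Both lower bounds are attained by tridiagonal matrices, and we find the sharp
transition between the exponents $1/2$ and $3/5$ in terms of the weights. The
preconditioner $I+L+U$ has the best worst-case convergence factor in the class,
but it can be far from the best for an individual system.

\bigskip
\noindent\textit{AMS Subject Classification:} 65F10, 65F08.\\
\noindent\textit{Keywords:} Preconditioner, GMRES, M-matrix, Lower bound,
Stagnation, Green's function.

\section{Introduction}

Let
\[
Ax=b,\qquad A=(a_{ij})=I-L-U\in\mathbb{R}^{n\times n}, \tag{1.1}
\]
be a linear system in which $L\ge0$ is strictly lower triangular and $U\ge0$ is
strictly upper triangular. Then $A$ is a nonsingular M-matrix exactly when the
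Jacobi matrix $J=L+U$ has spectral radius $\rho(J)<1$. A much studied way of
accelerating iterative methods for (1.1) is to pass to $PAx=Pb$, where
\[
P=I+L(\alpha)+U(\alpha),\qquad p_{ii}=1,\quad
p_{ij}=-\alpha_{ij}a_{ij},\quad 0\le\alpha_{ij}\le1\quad(i\ne j). \tag{1.2}
\]
This family contains the preconditioner of Gunawardena, Jain and Snyder
\cite{GJS}, as well as $I+L$, $I+U$ and $\hat P=I+L+U$.

For the accelerated overrelaxation (AOR) method with parameters
$0\le\gamma\le\omega\le1$, $\omega\neq0$, the family is well understood. Wang and
Song \cite{WS} showed that no member increases the spectral radius of the
iteration matrix when $A$ is a nonsingular M-matrix. Song \cite{Song} unified and
strengthened many comparisons of this kind. Salkuyeh, Hasani and Beik \cite{SHB}
proved that $\hat P$ is at least as good as $P$ provided that
\[
\sum_{k\ne i}(\alpha_{ik}-1)a_{ik}a_{kj}\le0
\qquad\text{whenever } j<i \text{ and } a_{ij}\neq0. \tag{1.3}
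\]
They illustrated these comparisons by plotting the spectra of $PA$ and by running
restarted GMRES \cite{SS}, for which $\hat P$ was again the winner. Their
theorems, however, say nothing about GMRES, and we know of no sharp GMRES bound
for the family (1.2).

The general theory does not settle the matter. Eigenvalues alone do not determine
the residuals \cite{GPS}, and the Euclidean field of values of $PA$ can contain
the origin; see \cite{Embree} for the standard bounds and their limitations. We
shall use fields of values in an energy inner product \cite{Starke}, Faber
polynomials \cite{Beck,KP} and potential theory \cite{DTT}. That a corner of a set
produces a fractional exponent in polynomial inequalities goes back to Szeg\H{o}
\cite{Szego}. The complexity of GMRES for spectra with an angular gap has recently
been studied in \cite{CEMMU}. What is needed here is to identify the region that
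(1.2) produces, and to control the nonnormality of $PA$ uniformly.

In this paper we do so for symmetric M-matrices. We write $T=PA$ and use the
Euclidean norm $\|\cdot\|$. In exact arithmetic the GMRES residuals
$r_k=P(b-Ax_k)$ satisfy
\[
\|r_k\|=\min\{\|f(T)r_0\|:\ \deg f\le k,\ f(0)=1\}.
\]
GMRES($m$) is the method restarted every $m$ steps.

\medskip
\noindent\textbf{Definition 1.1.} Let $0<\eps\le\frac12$ and $0\le s\le1$. The
class $\mathcal C(\eps,s)$ consists of all pairs $(A,P)$ of the form (1.1), (1.2),
of any order, with
\[
A=A^T,\qquad \rho(J)\le1-\eps,\qquad \alpha_{ij}+\alpha_{ji}\le1+s\quad(i\ne j).
\]
We put
\[
\mu=1-\eps,\qquad \delta=1-\tfrac{1+s}{2}\,\mu\ \ge\eps,\qquad
K=\eps^{-1/2}\delta^{-1/10}.
\]

Our main result is that $K$ is, up to absolute constants, both the worst-case
number of steps needed to halve the residual on $\mathcal C(\eps,s)$ and the least
restart length that guarantees convergence. The value $s=1$ allows all weights and
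gives $K=\eps^{-3/5}$. The value $s=0$ covers all triangular preconditioners (1.2)
and gives $K\asymp\eps^{-1/2}$.

Without preconditioning, $O(\eps^{-1/2})$ steps halve the residual and every
restart length works. Thus the rule that these preconditioners never do harm fails
for GMRES, and the loss in the worst-case step count has the exact order
$\eps^{-1/10}$. It already occurs when $A$ is tridiagonal and $P$ is obtained from
$\hat P$ by deleting every second superdiagonal entry, a choice that satisfies
(1.3).

We need some notation and two known lemmas. The letters $c,C$ denote positive
absolute constants that may change from line to line, and $X\asymp Y$ means
$cY\le X\le CY$. For a positive definite $M$ we write $\|x\|_M^2=x^*Mx$. Let
$\Omega\subset\mathbb C\setminus\{0\}$ be compact and connected, with more than
one point and with connected complement. Its Green's function with pole at
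infinity, extended by zero on $\Omega$, is denoted by $g_\Omega$. This function is
continuous and subharmonic in $\mathbb C$, and it decreases when $\Omega$ grows.

\medskip
\noindent\textbf{Lemma 1.1.} (Bernstein--Walsh, see \cite{Ransford})
\textit{If $\deg f\le k$ and $f(0)=1$, then
$\max_\Omega|f|\ge e^{-kg_\Omega(0)}$.}

\medskip
\noindent\textbf{Lemma 1.2.} \cite{KP} \textit{Let $\Omega$ be bounded by a
piecewise smooth Jordan curve whose tangent angle has total variation $V$. Then
the $k$th Faber polynomial of $\Omega$ satisfies
$\max_\Omega|\mathcal F_k|\le V/\pi$.}

\medskip
The difference between $\mathcal F_k$ and the $k$th power of the exterior
conformal map is analytic at infinity. Hence Lemma 1.2 and the maximum principle
give
\[
|\mathcal F_k(0)|\ge e^{kg_\Omega(0)}-1-V/\pi. \tag{1.4}
\]

Section 2 contains the upper bound, the matching lower bounds and the worst-case
optimality of $\hat P$. Section 3 works out three examples, and Section 4 gives
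conclusions and open questions.

\section{Main results}

Let $(A,P)\in\mathcal C(\eps,s)$ and $H=(P+P^T)/2$. Entrywise we have
$0\le P-I\le J$ and $0\le H-I\le\frac{1+s}2J$. Therefore
\[
\|P-I\|\le\mu,\qquad \|x\|_H^2\ge\delta\|x\|^2,\qquad
\eps\|x\|^2\le\|x\|_A^2\le2\|x\|^2,\qquad \|T\|\le4 .
\]
The sign pattern of $A$ enters the upper bound through these inequalities and the
next lemma.

\bigskip
\noindent\textbf{Lemma 2.1.} \textit{For every $x\in\mathbb C^n\setminus\{0\}$ we
have $|\arg x^*Px|\le\pi/6$. Moreover, there is a diagonal matrix $D$ with entries
in $[0,1]$ such that, with $R=I-P^TD-(I-D)A$,
\[
\|x-P^TDx\|^2\le2\|x\|_A^2,\qquad |y^*Rx|\le7\|y\|_H\|x\|_A
\qquad(x,y\in\mathbb C^n). \tag{2.1}
\]}

\noindent\textbf{Proof.} The Perron vectors of the irreducible blocks of $J$ give
a positive vector $\phi$ with $J\phi\le\mu\phi$. Put
\[
c_{ij}=\phi_iJ_{ij}\phi_j=c_{ji},\qquad
\kappa_j=\phi_j^2-\sum_ic_{ij}>0,\qquad \xi_j=x_j/\phi_j .
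\]
Then
\begin{align}
\phi_j(Ax)_j&=\kappa_j\xi_j+\sum_ic_{ij}(\xi_j-\xi_i), \tag{2.2}\\
\|x\|_A^2&=\sum_j\kappa_j|\xi_j|^2+\frac12\sum_{i,j}c_{ij}|\xi_i-\xi_j|^2,
\tag{2.3}\\
x^*Px&=\sum_j\kappa_j|\xi_j|^2+\sum_{i<j}c_{ij}
\bigl(|\xi_i|^2+|\xi_j|^2+\alpha_{ij}\bar\xi_i\xi_j
+\alpha_{ji}\bar\xi_j\xi_i\bigr). \tag{2.4}
\end{align}
The bracket in (2.4) is affine in $(\alpha_{ij},\alpha_{ji})$. At $(0,0)$ and
$(1,1)$ it is real and nonnegative. At $(1,0)$ and $(0,1)$ it lies in the disc
with centre $|\xi_i|^2+|\xi_j|^2$ and radius half that number. All four values lie
in the convex cone $|\arg z|\le\pi/6$, which proves the first assertion.

The contraction $\nu\mapsto\phi-(P^T-I)\nu$ maps the box $0\le\nu\le\phi$ into
itself. Write its fixed point as $D\phi$, where $D=\operatorname{diag}(d_j)$. Then
$0\le d_j\le1$ and
\[
\phi_j^2(1-d_j)=\sum_ic_{ij}\alpha_{ij}d_i . \tag{2.5}
\]
It follows that
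$\phi_j(x-P^TDx)_j=\sum_ic_{ij}\alpha_{ij}d_i(\xi_j-\xi_i)$. Since
$\sum_ic_{ij}\le\phi_j^2$, the Cauchy--Schwarz inequality and (2.3) give the first
inequality in (2.1). Using (2.2) we also obtain
\[
\phi_j(Rx)_j=\sum_ic_{ij}(\alpha_{ij}d_i+d_j-1)(\xi_j-\xi_i)
-(1-d_j)\kappa_j\xi_j. \tag{2.6}
\]

We bound the coefficients in (2.6) by an argument of Caccioppoli type. Let
$t_j=|y_j|/\phi_j$ and $Q=\|y\|_H^2$. For the vector $y$, the real part of the
bracket in (2.4) is at least $t_i^2+t_j^2-(\alpha_{ij}+\alpha_{ji})t_it_j$. This
dominates both $(t_i-t_j)^2$ and
$\frac12(2-\alpha_{ij}-\alpha_{ji})(t_i^2+t_j^2)$. Hence
\[
\sum_{i,j}c_{ij}(t_i-t_j)^2\le2Q,\qquad
\sum_j\kappa_jt_j^2+\frac12\sum_{i,j}c_{ij}(1-\alpha_{ij})t_j^2\le Q. \tag{2.7}
\]
Set $e_{ij}=d_i+d_j-1$ and $Y=\sum_{i,j}c_{ij}e_{ij}^2t_j^2$. By (2.5),
\[
V_j:=\sum_ic_{ij}e_{ij}=(1-d_j)\kappa_j+\sum_ic_{ij}(1-\alpha_{ij})d_i\ge0,
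\]
so $\sum_jV_jt_j^2\le2Q$. Write one factor $e_{ij}$ in $Y$ as
$(2d_j-1)+(d_i-d_j)$ and symmetrize. This yields
\begin{align*}
Y&=\sum_j(2d_j-1)V_jt_j^2
+\frac12\sum_{i,j}c_{ij}e_{ij}(d_i-d_j)(t_j^2-t_i^2)\\
&\le2Q+\sum_{i,j}c_{ij}|e_{ij}|\,t_j|t_i-t_j|
\le2Q+\sqrt{2QY}\le3Q+\tfrac12Y .
\end{align*}
Thus $Y\le6Q$. As $(\alpha_{ij}d_i+d_j-1)^2\le2e_{ij}^2+2(1-\alpha_{ij})$, we get
\[
\sum_{i,j}c_{ij}(\alpha_{ij}d_i+d_j-1)^2t_j^2\le16Q .
\]
Now (2.6), (2.3), (2.7) and the Cauchy--Schwarz inequality give
$|y^*Rx|\le(4\sqrt2+1)\sqrt Q\,\|x\|_A$. \quad$\Box$

\bigskip
The relevant region is a sector of half-angle $\pi/6$ that narrows to a cusp at
distances of order $\delta$ from the origin:
\[
E=\{re^{i\psi}:\ \eps/4\le r\le8,\ |\psi|\le\psi_0(r)\},\qquad
\psi_0(r)=\min\{\pi/6,\ 2\sqrt{r/\delta}\}.
\]
A direct passage from the $A$-norm to the Euclidean norm would cost a factor of
order $\eps^{-1/2}$. The second inequality in (2.1) lets us avoid this loss.

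\bigskip
\noindent\textbf{Theorem 2.1.} \textit{Let $(A,P)\in\mathcal C(\eps,s)$. All
eigenvalues of $T=PA$ lie in $E$, and for $z\notin E\cup\{0\}$,
\[
\|(zI-T)^{-1}\|\le\frac{232}{|z|}\Bigl(1+\frac{|z|}{\dist(z,E)}\Bigr)^2 .
\]}

\noindent\textbf{Proof.} We first show that
\[
\zeta(x):=\frac{x^*Ax}{x^*P^{-1}x}\in E\qquad(x\ne0). \tag{2.8}
\]
Let $u=P^{-1}x$, $t=x^*Ax$ and $w=x^*P^{-1}x=\overline{u^*Pu}$. Lemma 2.1 gives
$|\arg\zeta|\le\pi/6$. Also $|w|\ge\Re w\ge\delta\|u\|^2$. Since $\|P-I\|\le1$, we
have $\|x\|^2=\|Pu\|^2\le2\Re w$, and so $|\zeta|\le4$. From
$\bar w=x^*Dx+u^*(x-P^TDx)$ and (2.1),
\[
|w-x^*Dx|\le\sqrt{2t|w|/\delta}.
\]
The number $x^*Dx$ lies in $[0,t/\eps]$. Therefore
\[
|\arg\zeta|\le\tfrac\pi3\sin|\arg\zeta|\le\tfrac\pi3\sqrt{2|\zeta|/\delta}
\le2\sqrt{|\zeta|/\delta}.
\]
Moreover $|w|\le t/\eps+\sqrt{2t|w|/\eps}\le2t/\eps+|w|/2$, so $|\zeta|\ge\eps/4$.
This proves (2.8). An eigenvalue of $T$ with eigenvector $x$ equals $\zeta(x)$, so
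it lies in $E$.

For $|z|>8$ the resolvent bound follows from $\|T\|\le4$. Let $|z|\le8$, put
$\Lambda=1+|z|/\dist(z,E)$, and suppose that $zx-Tx=a$ with $\|a\|=1$. Multiply by
$(Tx)^*A$ and write $\zeta=\zeta(Tx)$. We find
\[
\|Tx\|_A^2\,\frac{z-\zeta}{\zeta}=(Tx)^*Aa .
\]
Since $|\zeta|/|z-\zeta|\le\Lambda$, it follows that $\|Tx\|_A\le\sqrt2\Lambda$
and $|z|\,\|x\|_A\le2\sqrt2\Lambda$. Thus $y=Ax$ satisfies
\[
\|y\|\le4\Lambda/|z|,\qquad
\|y\|_H^2=\Re(x^*ATx)\le4\Lambda^2/|z|. \tag{2.9}
\]

It remains to bound $v=x-(I-D)y$. The definition of $R$ gives
$v^*DPy=\|v\|_A^2-(Rv)^*y$. Multiplying $zx-Py=a$ by $v^*D$, we obtain
\[
z\,v^*Dv-\|v\|_A^2=v^*D\bigl(a-z(I-D)y\bigr)-(Rv)^*y. \tag{2.10}
\]
Let $X$ be the modulus of either side, and let $N^2=|z|\,v^*Dv+\|v\|_A^2$. Then
$\|Dv\|\le N|z|^{-1/2}$. By (2.1) and (2.9), the right side of (2.10) gives
\[
X\le(1+4\Lambda+14\Lambda)N|z|^{-1/2}\le19\Lambda N|z|^{-1/2}.
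\]
On the left side, $\|v\|_A^2\ge\eps\,v^*Dv$, and the point of $[\eps,\infty)$
nearest to $z$ belongs to $E$. Hence $X\ge v^*Dv\,\dist(z,E)$, and
\[
N^2\le2|z|\,v^*Dv+X\le2\Lambda X .
\]
Consequently $N\le38\Lambda^2|z|^{-1/2}$. By (2.1) and $|z|\le8$,
\[
\|v\|\le2\|Dv\|+\sqrt2\|v\|_A\le6N|z|^{-1/2}\le228\Lambda^2/|z| .
\]
Finally, $\|x\|\le\|v\|+\|y\|\le232\Lambda^2/|z|$. \quad$\Box$

\bigskip
We shall integrate the resolvent around the slightly larger set
\[
E_\tau=\{re^{i\psi}:\ \eps/8\le r\le9,\ |\psi|\le\psi_0(r)+\tau\eps/r\}.
\]

\noindent\textbf{Lemma 2.2.} \textit{There is an absolute constant
$\tau\in(0,\frac1{100}]$ for which $g_{E_\tau}(0)\ge c/K$.}

\medskip
\noindent\textbf{Proof.} Let $h=\sqrt\delta/25$. With principal branches, define
\[
\sigma=\sqrt{-z},\qquad
\Phi(z)=\sigma(\sigma+h)^{2/5}(\sigma+3h)^{-1/5},\qquad u=\Re\Phi .
\]
The function $u$ is harmonic off $[0,\infty)$. It is invariant under conjugation,
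and so it extends continuously to $\mathbb C$. We claim that
\[
u(re^{i\psi})\le0\qquad\text{for }r>0,\ |\psi|\le\psi_0(r). \tag{2.11}
\]
By symmetry take $\arg\sigma=(\pi-|\psi|)/2$. Then
$\arg\Phi=(\pi-|\psi|)/2+\beta/5$, where
\[
\beta=2\arg(\sigma+h)-\arg(\sigma+3h)\in[\arg(\sigma+h),\pi].
\]
So it suffices to prove $\beta\ge\frac52|\psi|$. If $|\sigma|<3h$, then
\[
\beta\ge\arg(\sigma+h)\ge\frac{\Im\sigma}{4h}\ge\frac{\sqrt r}{5h}
=5\sqrt{r/\delta}\ge\tfrac52|\psi| .
\]
If $|\sigma|\ge3h$, note that $\beta-\arg\sigma\in[-\pi/2,\pi/2]$ is the argument
of
\[
\frac{(\sigma+h)^2}{\sigma(\sigma+3h)}
=1+\frac{h}{3\sigma}-\frac{4h}{3(\sigma+3h)} .
\]
This number has nonnegative imaginary part, because $|\sigma+3h|\le2|\sigma|$.
Thus $\beta\ge(\pi-|\psi|)/2\ge\frac52|\psi|$, as $|\psi|\le\pi/6$. The claim
follows.

For $|z|=r$ we have $|\Phi(z)|\asymp r^{1/2}(r+\delta)^{1/10}$ and
$|z\Phi'(z)|\le|\Phi(z)|$. Integrating along circles from the region (2.11), we
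see that on $E_\tau$
\[
u\le C\tau\eps\,r^{-1/2}(r+\delta)^{1/10}\le C\tau/K,
\]
with $C$ independent of $\tau$. On the other hand, $u_0:=u(-\eps/16)\ge c/K$. Fix
$\tau$ so small that $u\le u_0/2$ on $E_\tau$.

The function $\max\{u-u_0/2,0\}$ vanishes on $E_\tau$ and near $[0,\infty)$, and
it is subharmonic in $\mathbb C$. It is at most $C$ on the circle $|z|=18$, where
$g_{E_\tau}\ge\log2$. The maximum principle gives
$g_{E_\tau}(-\eps/16)\ge cu_0$. Harnack's inequality in the disc $|z|<\eps/8$ then
gives $g_{E_\tau}(0)\ge cu_0/3$. \quad$\Box$

\bigskip
\noindent\textbf{Theorem 2.2.} \textit{For every $k\ge1$ there is a real
polynomial $f$ with $\deg f\le k$ and $f(0)=1$ such that
$\|f(PA)\|\le Ce^{-ck/K}$ for all $(A,P)\in\mathcal C(\eps,s)$. In particular,
$\|r_k\|\le Ce^{-ck/K}\|r_0\|$ on this class.}

\medskip
\noindent\textbf{Proof.} The boundary $\Gamma$ of $E_\tau$ consists of two
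circular arcs and the curves $\psi=\pm\psi_1(r)$, where
$\psi_1(r)=\psi_0(r)+\tau\eps/r$. The tangent angle of the upper curve is
$\psi_1+\arctan(r\psi_1')$. Both $\psi_1$ and $r\psi_1'$ have total variation at
most $C$, so Lemma 1.2 applies with $V\le C$. Since $|r\psi_0'|\le1$ and
$|r\psi_1'|\le1$, we also have
\[
\dist(\Gamma,E)\ge c\eps,\qquad \int_\Gamma|z|^{-2}\,|dz|\le C/\eps .
\]
By Theorem 2.1, $\|(zI-T)^{-1}\|\le C|z|/\eps^2$ on $\Gamma$.

By Lemma 2.2 and (1.4), there is $k_0\le CK$ such that
$f_0=\mathcal F_{k_0}/\mathcal F_{k_0}(0)$ satisfies $|f_0|\le\frac12$ on
$E_\tau$. This polynomial is real by symmetry. Since $\eps\in E$, the polynomial
\[
f_1(z)=\frac{f_0(z)-f_0(\eps)}{(1-f_0(\eps))(1-z/\eps)}
\]
satisfies $f_1(0)=1$ and $|f_1(z)|\le2\eps/|z-\eps|\le C\eps/|z|$ on $\Gamma$.
Cauchy's formula gives
\[
\|f_0(T)^jf_1(T)^3\|\le
C2^{-j}\int_\Gamma\frac{\eps^3}{|z|^3}\,\frac{|z|}{\eps^2}\,|dz|\le C2^{-j}.
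\]
For $k\ge3k_0$ take $f=f_0^jf_1^3$ with $j=\lfloor k/k_0\rfloor-3$. For smaller
$k$ take $f=1$. \quad$\Box$

\bigskip
We turn to the lower bounds. For $p,q>0$ with $p+q\le\mu$, consider the doubly
infinite symmetric tridiagonal matrix with unit diagonal and
\[
a_{2l,2l+1}=-p,\qquad a_{2l+1,2l+2}=-q\qquad(l\in\mathbb Z).
\]
Precondition it with the weights
\[
\alpha_{2l,2l-1}=\alpha_{2l,2l+1}=1,\qquad
\alpha_{2l+1,2l}=s,\qquad \alpha_{2l+1,2l+2}=0, \tag{2.12}
\]
and call the product $T_{p,q}$. Put $w=p+qe^{-i\theta}$. The Fourier transform in
$l$ turns $T_{p,q}$ into multiplication by the symbol
\[
\begin{pmatrix}1&w\\ sp&1\end{pmatrix}
\begin{pmatrix}1&-w\\ -\bar w&1\end{pmatrix}
=\begin{pmatrix}\lambda&0\\ sp-\bar w&z\end{pmatrix},
\qquad \lambda=1-|w|^2,\quad z=1-spw. \tag{2.13}
\]
Let $\mathcal L$ be the intersection of the closed unit discs centred at
$e^{\pm i\pi/3}$. It is a lens with vertices $0$ and $1$ and half-angle $\pi/6$.
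Set
\[
\lambda_0=1-\mu^2,\qquad \lambda_1=1-s\mu^2,\qquad
F=[\lambda_0,1]\cup\bigl(\lambda_1+s\mu^2\mathcal L\bigr).
\]

\noindent\textbf{Lemma 2.3.} \textit{Every point of $F$ is an eigenvalue of
{\rm(2.13)} for some real $\theta$ and some $p,q\ge0$ with $p+q\le\mu$. Moreover,
$g_F(0)\le C/K$.}

\medskip
\noindent\textbf{Proof.} For $p=0$ the eigenvalues $\lambda$ fill
$[\lambda_0,1]$. For $p=\mu t$ with $0\le t\le1$, the eigenvalues $z$ fill the set
\[
\{\lambda_1+s\mu^2\zeta:\ |\zeta-(1-t^2)|\le t(1-t)\}.
\]
Let $\zeta\in\mathcal L$, and by symmetry assume $\Im\zeta\ge0$. The segment from
$e^{-i\pi/3}$ to $\zeta$ has length at most $1$ and meets $[0,1]$ at some point
$1-t^2$. Hence
\[
|\zeta-(1-t^2)|\le1-\sqrt{1-t^2+t^4}\le t(1-t),
\]
because $1-t^2+t^4-(1-t+t^2)^2=2t(1-t)^2\ge0$. This proves the first assertion.

We have $\eps\le\lambda_0\le\min\{2\eps,\frac34,\lambda_1\}$ and
$\delta\le\lambda_1\le2\delta$. If $\lambda_1>\frac1{20}$, then
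\[
g_F(0)\le g_{[\lambda_0,1]}(0)
=\log\frac{1+\sqrt{\lambda_0}}{1-\sqrt{\lambda_0}}\le C\sqrt\eps\le C/K .
\]
Suppose that $\lambda_1\le\frac1{20}$. The function
$\chi(z)=((\lambda_1-z)/(1-z))^{3/5}$ maps the exterior of the lens
$\lambda_1+s\mu^2\mathcal L$ conformally onto the right half-plane, with
$\chi(\infty)=1$. So the Green's function of the lens is
$\log|(1+\chi)/(1-\chi)|$. In the disc $|z-\lambda_0|\le2\lambda_1$ we have
$|\chi|\le(5\lambda_1)^{3/5}<\frac12$, and therefore $g_F\le C\lambda_1^{3/5}$
there.

In addition, $g_F$ vanishes on the radius $[\lambda_0,\lambda_0+2\lambda_1]$. In
the disc slit along this radius, the harmonic measure of the circle at the point
$0$ is $\frac4\pi\arctan\sqrt{\lambda_0/(2\lambda_1)}$. Consequently
$g_F(0)\le C\lambda_0^{1/2}\lambda_1^{1/10}\le C/K$. \quad$\Box$

\bigskip
The next proof combines many values of $(p,q)$ in one matrix. The convexity
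argument is related to the generalized field of values used in \cite{FJKM}.

\bigskip
\noindent\textbf{Theorem 2.3.} \textit{For every $k\ge1$ there are a pair
$(A,P)\in\mathcal C(\eps,s)$, with $A$ irreducible and tridiagonal and with the
weights {\rm(2.12)}, and a real $b\neq0$, such that GMRES started at $x_0=0$
satisfies
\[
\|r_k\|\ge e^{-Ck/K}\|r_0\| .
\]
If $k\le cK$, they can be chosen so that $r_k=r_0$. In that case {\rm GMRES($k$)}
never leaves $x_0$.}

\medskip
\noindent\textbf{Proof.} To $p,q>0$ with $p+q\le\mu$ and a real, finitely
supported unit vector $r$, associate the Gram matrix of
$r,T_{p,q}r,\dots,T_{p,q}^kr$. Let $\mathcal G$ be the convex hull of these
matrices. It is a bounded set of positive semidefinite matrices.

Every $G=\sum_\nu t_\nu G_\nu\in\mathcal G$ is realized by a finite system. Indeed,
let $G_\nu$ come from $(p_\nu,q_\nu,r^{(\nu)})$. Cut out of the corresponding
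infinite matrix a window that starts at an even index, ends at an odd index, and
extends at least $2k+2$ places beyond the support of $r^{(\nu)}$ on each side.
Place the windows consecutively, numbering the unknowns from $0$. Join neighbouring
windows by the symmetric entries $-\min_\nu q_\nu$, and use the weights (2.12)
throughout. All row sums of $J$ are at most $\mu$, so the pair belongs to
$\mathcal C(\eps,s)$.

Let $r_0$ be the concatenation of the vectors $\sqrt{t_\nu}\,r^{(\nu)}$, and let
$b=P^{-1}r_0$. Each multiplication by $T$ extends a support by at most two places
on each side. Thus $r_0,\dots,T^kr_0$ never reach the ends of the windows, and
their Gram matrix is $G$.

Let $f$ be real, with $\deg f\le k$, $f(0)=1$ and coefficient vector $\mathbf f$.
The norm of $f(T_{p,q})$ is the largest norm of its symbol. By continuity in
$p,q$ and Lemmas 2.3 and 1.1,
\[
\sup_{G\in\mathcal G}\mathbf f^TG\mathbf f=\sup_{p,q}\|f(T_{p,q})\|^2
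\ge\max_F|f|^2\ge e^{-2kg_F(0)} .
\]
The function $\mathbf f^TG\mathbf f$ is continuous, linear in $G$ and convex in
$\mathbf f$, and $\overline{\mathcal G}$ is compact and convex. By the minimax
theorem \cite{Sion}, a single $G\in\overline{\mathcal G}$ satisfies
$\mathbf f^TG\mathbf f\ge e^{-2kg_F(0)}$ for all such $f$. Take $G'$ in the
relative interior of $\mathcal G$ and $t=e^{-2k/K}$. Then $tG+(1-t)G'$ belongs to
$\mathcal G$, and the system that realizes it has
$\|r_k\|\ge e^{-kg_F(0)-k/K}$. Lemma 2.3 now gives the first assertion.

We have $r_k=r_0$ whenever $r_0^TT^jr_0=0$ for $1\le j\le k$. Suppose that no
$G\in\mathcal G$ has $G_{01}=\dots=G_{0k}=0$. Separate the origin weakly from the
convex set $\{(G_{01},\dots,G_{0k}):G\in\mathcal G\}$. This gives a real
polynomial $f\not\equiv0$ with $\deg f\le k$, $f(0)=0$ and
\[
r^Tf(T_{p,q})r\ge0\qquad\text{for all admissible }p,q,r .
\]
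Hence the symbol of $f(T_{p,q})$ has positive semidefinite Hermitian part for all
$\theta$. By continuity this also holds when $p$ or $q$ is zero.

This symbol is lower triangular with diagonal entries $f(\lambda)$ and $f(z)$.
Since $\lambda-z=w(sp-\bar w)$, its off-diagonal entry multiplied by $w$ equals
$f(\lambda)-f(z)$. As $|w|\le1$, we obtain $f(\lambda)\ge0$ and
$|f(\lambda)-f(z)|^2\le4f(\lambda)\Re f(z)$. Equivalently,
\[
|f(z)-3f(\lambda)|\le2\sqrt2\,f(\lambda). \tag{2.14}
\]
For $p=0$ we have $z=1$, while $\lambda$ is arbitrary in $[\lambda_0,1]$. If
$f(1)=0$, then (2.14) forces $f\equiv0$. We may therefore normalize $f(1)=1$, and
(2.14) gives
\[
3-2\sqrt2\le f(\lambda)\le3+2\sqrt2\qquad(\lambda_0\le\lambda\le1). \tag{2.15}
\]
Using (2.14) again, now for all $p$, we get $\Re f\ge\frac1{36}$ and $|f|\le36$ on
$F$. Thus $|1-36^{-3}f|^2\le1-36^{-4}$ on $F$. Lemma 1.1 yields
$e^{-2kg_F(0)}\le1-36^{-4}$. By Lemma 2.3 this is impossible for $k\le cK$ when
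$c$ is small enough. \quad$\Box$

\bigskip
For $s=1$ the weights (2.12) give $\hat P$ with every second superdiagonal entry
deleted, and the left side of (1.3) is zero. The same chain shows that the angle
$\pi/6$ in Theorem 2.1 cannot be reduced. Close it into a cycle of $12$ unknowns,
so that $\theta=\pi/3$ is a Fourier frequency, and take $s=1$ and $p+q=\mu$. The
eigenvalue $1-p^2-pqe^{-i\pi/3}$ has argument tending to $\pi/6$ as $q\to0$ and
$\eps/q\to0$.

\bigskip
\noindent\textbf{Corollary 2.1.} \textit{Let $0<\eta\le\frac12$. Over
$\mathcal C(\eps,s)$ and all initial residuals, the worst-case number of GMRES
steps needed for $\|r_k\|\le\eta\|r_0\|$ is $\asymp K\log(1/\eta)$. The least $m$
for which {\rm GMRES($m$)} always converges is $\asymp K$. When all weights in
$[0,1]$ are allowed, $K=\eps^{-3/5}$.}

\medskip
\noindent\textbf{Proof.} Theorem 2.2 gives the upper bound on the number of steps.
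It also shows that every cycle of length $m\ge CK$ halves the residual. Theorem
2.3 gives both lower bounds. \quad$\Box$

\bigskip
Finally, the preference for $\hat P$ expressed in \cite{SHB} is justified for
GMRES in the worst-case sense: no choice of weights, even one adapted to $A$, has
a better convergence factor. Both ingredients are classical. The first is the
Chebyshev bound for a truncated Neumann series \cite{DGR}. The second is the
locality argument used for first-order methods \cite{Nesterov}.

\bigskip
\noindent\textbf{Theorem 2.4.} \textit{Let $\varrho=\mu/(1+\sqrt{1-\mu^2})$. If
$A$ in {\rm(1.1)} is symmetric, $\rho(J)\le\mu$ and $P=\hat P$, then
\[
\|r_k\|\le\frac{2\varrho^{2k}}{1+\varrho^{4k}}\,\|r_0\| ,
\]
so {\rm GMRES($m$)} converges for every $m\ge1$. Conversely, let
$A=\operatorname{tridiag}(-\mu/2,1,-\mu/2)$ have order $n>2k$, and let $b=e_1$ and
$x_0=0$. Then every $P$ of the form {\rm(1.2)} gives
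\[
\|r_k\|\ge\tfrac12\eps(1-\varrho^2)^{3/2}\varrho^{2k}\|r_0\| .
\]}

\noindent\textbf{Proof.} The matrix $\hat PA=I-J^2$ is symmetric with spectrum in
$[1-\mu^2,1]$. The first inequality is the Chebyshev bound for that interval.

For the converse, $x_k$ lies in the span of $Pe_1,\dots,T^{k-1}Pe_1$, so it is
supported on the first $2k$ coordinates. Let $y_j=\varrho^{-j}-\varrho^j$ for
$1\le j\le2k+1$, and let $y_j=0$ otherwise. Since $\varrho+\varrho^{-1}=2/\mu$, we
have $(Ay)_j=0$ for $j\le2k$. Hence $y^T(b-Ax_k)=y_1$, and
\[
\|b-Ax_k\|\ge y_1/\|y\|\ge(1-\varrho^2)^{3/2}\varrho^{2k}.
\]
The result follows from $\|P^{-1}\|\le1/\eps$ and $\|r_0\|\le2$. \quad$\Box$

\section{Examples}

The following examples are analytic and rely on no numerical experiments.

\bigskip
\noindent\textbf{Example 1.} The experiments in \cite{SHB} use GMRES(10). For
$s=0$ the stagnation result can be made explicit. By (2.15),
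\[
|1-f/3|\le\frac{2\sqrt2}{3}=\frac1{\cosh(\frac12\log2)}
\qquad\text{on }[1-\mu^2,1].
\]
A polynomial of degree at most $k$ with value $1$ at the origin has maximum
modulus at least $1/\cosh(2k\operatorname{arcosh}(1/\mu))$ on this interval. So
the proof of Theorem 2.3 provides a stagnating system whenever
\[
4k\operatorname{arcosh}(1/\mu)<\log2 .
\]
If the odd unknowns are listed first, the weights (2.12) with $s=0$ give exactly
$P=I+L$. The inequality holds for $k=10$ and $\mu=0.9999$. Thus there is a
symmetric M-matrix system with $\rho(J)\le0.9999$ on which GMRES(10) with $I+L$
makes no progress at all. On the same system it converges with $I$ and with
$\hat P$.

\bigskip
\noindent\textbf{Example 2.} The optimality in Theorem 2.4 does not hold system by
system. Let $\eps\le\frac1{100}$, and let $A$ be a direct sum of blocks
\[
\begin{pmatrix}1&-t\\-t&1\end{pmatrix},\qquad t>0,\quad
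\tfrac9{10}\le t^2\le\mu^2 .
\]
In each block choose weights $\alpha,\alpha'\in[0,1]$ with
$\alpha+\alpha'=t^{-2}$; condition (1.3) is not imposed. The block of $PA$ has
trace $1$ and determinant $(1-t^2)(1-\alpha\alpha't^2)$. The last factor takes
every value in
\[
[\,1-1/(4t^2),\ t^2\,]\supset[\tfrac34,\tfrac9{10}].
\]
We can therefore make each determinant an integer power of $5/6$ lying in
$[3\eps/4,1]$. Only $O(\log(1/\eps))$ different characteristic polynomials then
occur. So GMRES terminates in $O(\log(1/\eps))$ steps for every $b$.

By contrast, the blocks of $\hat PA$ are $(1-t^2)I$. Take the numbers $1-t^2$ to
be the $k+1$ extreme points of the $k$th Chebyshev polynomial of
$[1-\mu^2,\frac1{10}]$. Give $r_0$ the squared norm $1/(1-t^2)$ on each block,
halved at the two endpoints. By discrete orthogonality, the normalized Chebyshev
polynomial is the $k$th GMRES polynomial. Hence $\|r_k\|\ge\frac12\|r_0\|$ if
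$k\le c\eps^{-1/2}$.

\bigskip
\noindent\textbf{Example 3.} The first test matrix of \cite{SHB} is
\[
A=I\otimes\operatorname{tridiag}\Bigl(-\frac{2+h}8,1,-\frac{2-h}8\Bigr)
+\operatorname{tridiag}\Bigl(-\frac{1+h}4,0,-\frac{1-h}4\Bigr)\otimes I,
\]
with factors of order $N\ge2$ and $h=1/N$. It satisfies
$\rho(J)\le\cos(\pi/(N+1))$. It is symmetrized by a positive diagonal similarity
with condition number
\[
\Bigl(\frac{2+h}{2-h}\cdot\frac{1+h}{1-h}\Bigr)^{(N-1)/2}\le e^{3/2}.
\]
Such a similarity preserves the weights, so Theorem 2.2 applies with
$\eps\asymp N^{-2}$. The preconditioners $I+0.5L$, $I+0.5L+0.5U$ and that of
\cite{GJS}, all tested in \cite{SHB}, are covered by $s=0$. With them, full GMRES
needs $O(N\log(1/\eta))$ steps. With arbitrary weights it needs
$O(N^{6/5}\log(1/\eta))$ steps. We do not claim that the last bound is attained on
this particular matrix.

\section{Conclusion and future work}

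For symmetric M-matrices with $\rho(L+U)\le1-\eps$, the worst-case cost of GMRES
over the preconditioners (1.2) is of order $\eps^{-3/5}$ per digit. The least safe
restart length has the same order. Under the restriction
$\alpha_{ij}+\alpha_{ji}\le1+s$, both become $\eps^{-1/2}\delta^{-1/10}$. The AOR
comparison with the unpreconditioned method therefore does not extend to GMRES.
The preconditioner $I+L+U$ avoids this loss and has the optimal worst-case
convergence factor.

We have not optimized the constants or the orders of the extremal matrices. It
would be interesting to know the worst case over the weights for the fixed matrix
of Example 3. It also remains open which exponent results when $PA$ is first
rescaled by its diagonal, or is further preconditioned by an AOR sweep.

\end{document}
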